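# Near-Bayes Coding on Rooted Trees without Enumerating Edge Spreading Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rooted trees that need not be full represent sources in which an arbitrary set of sibling contexts shares one unknown distribution. Nakahara, Saito, Kamatsuka, and Matsushima gave exact recursions for the posterior and the Bayes code of such sources. Their cost is exponential in the maximum number $k$ of child nodes, and they asked how to avoid this. In this paper, we construct a deterministic sequential code whose cost per symbol is polynomial in $k$, the depth, and the logarithm of the sequence length $n$. On every sequence, it loses only $O(k\log(kn))$ nats per inner node against the Bayes code that is told the tree. This is optimal up to the logarithmic factor. We also prove that the exact Bayes code is #P-hard to compute and requires time exponential in $k$ under the counting exponential time hypothesis.

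## I. Introduction

Rooted trees index statistical models in text compression, image processing, and machine learning. Since the appropriate tree is unknown, one would like to average over all candidates. For full trees, this is done efficiently by context tree weighting [2] and its Bayesian versions [3], [4]. The recent node-weighted priors of [5] are also distributions on full trees.

For a large alphabet, however, full trees are wasteful. Separating one context from its $k-1$ siblings forces each sibling to have its own $k-1$ parameters. The resulting loss can be of order $k^2\log n$ per inner node.

There are two types of approaches to this problem. The first gives each node a predictor that does not depend on the tree. Pereira and Singer [6] showed how to mix such predictors efficiently over edge-based prunings. A node's predictor is then not fitted to the particular symbols that the tree assigns to it.

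The second fits each node to exactly those symbols. Non-full context trees over a fixed alphabet were studied in [7]. Nakahara et al. [1] introduced a conjugate prior on all rooted subtrees and derived exact recursions for the posterior and the Bayes code [1, Theorem 7 and Corollary 2]. These sum over all $2^k$ edge spreading patterns of a node, and removing that sum was left as future work. For related models, approximate inference by clustering is proposed in [8].

In this paper, we take the second approach and replace the factor $2^k$ by a polynomial, with a code length guarantee for every sequence and every prior on trees. We also show that exactness must be given up. The main step is a predictor that competes with every pair of a set of children and a distribution, with regret $O(k\log(2+n/k))$.

Several ingredients come from earlier work. We use specialist experts [9], and we choose the prediction so that the total weight hardly grows, as in defensive forecasting [10]. Semidefinite and log-determinant relaxations of online combinatorial problems appear in [11], [12], with regret of order $\sqrt n$. Improper prediction with quadratic surrogates is used for convex losses in [13]. Our hierarchy of balls resembles a cover tree [14].

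Section II gives the notation. Section III defines the code, and Section IV states its properties. Section V compares it with the Bayes code, and Section VI gives applications. Sections VII and VIII discuss future work and conclude.

## II. Notations used for rooted trees and sources

Let $k\ge2$, $d\ge1$, and $\mathcal X=\{1,\dots,k\}$. Logarithms are natural, norms are Euclidean, and the constants in $O(\cdot)$ are absolute.

The base tree is the perfect $k$-ary tree of depth $d$, with the children of each node indexed by $\mathcal X$. Let $\mathcal T$ be the set of its subtrees that contain the root. For $\tau\in\mathcal T$, let $\mathcal V_\tau$ be its node set and $\mathcal I^\ell_\tau$ the set of nodes with more than $\ell$ children in $\tau$. Thus $\mathcal I^0_\tau$ is the set of inner nodes, and
$$|\mathcal I^\ell_\tau|\le|\mathcal V_\tau|/(\ell+1).\tag{1}$$
We describe the edge spreading pattern of $v$ by the set $S^\tau_v\subseteq\mathcal X$ of its children that are absent from $\tau$.

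At time $t$, the past $x^{t-1}$ and fixed side information determine a root-to-leaf path of the base tree. In the *context tree model*, this path is $x_{t-1},\dots,x_{t-d}$, with a given initial context. The deepest node $v$ of $\tau$ on the path emits $x_t\in\mathcal X$ according to a distribution $\eta_v$. As in [1], the $\eta_v$ have independent $\mathrm{Dir}(1/2,\dots,1/2)$ priors.

Let $\boldsymbol N^\tau_v$ be the vector of symbol counts emitted by $v$, and let $|\boldsymbol N|$ denote the sum of a count vector. Then
$$p(x^n\mid\tau)=\prod_{v\in\mathcal V_\tau}K(\boldsymbol N^\tau_v),\qquad K(\boldsymbol N)=\frac{\prod_a(2N_a-1)!!}{\Pi_k(|\boldsymbol N|)},\qquad \Pi_k(m)=\prod_{i=0}^{m-1}(k+2i),$$
where $(-1)!!=1$. The factor $K(\boldsymbol N)$ is the product of the successive Krichevsky–Trofimov (KT) predictions $(N_a+1/2)/(|\boldsymbol N|+k/2)$. The Bayes code for a prior $p(\tau)$ uses
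$$p^*(x^n)=\sum_{\tau\in\mathcal T}p(\tau)\,p(x^n\mid\tau).$$

## III. Definition of coding probability

Fix $\ell\in\{0,\dots,k\}$ and put $\beta=2^{-19}$. We first define a predictor for one node. In round $t$, it receives a child index $j_t\in\mathcal X$ and a distribution $q_t$. It then outputs a distribution $h_t$ and observes $x_t$. Its state consists of weighted experts and weighted Gaussian components.

**Definition 1 (experts).** For each $j\in\mathcal X$, one expert is awake when $j_t=j$ and predicts $q_t$. Its initial weight is $1/(4k)$. For each $S\subseteq\mathcal X$ with $|S|\ge k-\ell$, one expert is awake when $j_t\in S$ and makes the KT prediction from its earlier awake rounds. Its initial weight is $(2k)^{|S|-k}/8$.

**Definition 2 (components).** Write $\zeta=(b,s,u)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$, and identify quadratic forms in $\zeta$ with symmetric matrices. A component has a weight $w>0$, a matrix $P\succ0$, a center $c\in\mathbb R^k$, and a radius $\delta$. Let $\mathbb E_P$ denote expectation under $\zeta\sim\mathcal N(0,P^{-1})$. Initially there is one component, labeled $(0,0)$, with
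$$w=1/2,\qquad P=\mathrm{diag}(1,I_k,kI_k),\qquad c=0,\qquad\delta=1.$$

Intuitively, the point $(1,\boldsymbol 1_S,\sqrt\eta)$ represents the hypothesis that the children in $S$ share the distribution $\eta$. One component handles all sets $S$ and all $\eta$ with $\|\sqrt\eta-c\|\le\delta$.

**Definition 3 (round $t$).** Put $j=j_t$ and perform the following steps.

*Step 1 (localization).* For each component, take in turn the forms
$$H=b^2,\quad s_1^2,\ \dots,\ s_k^2,\quad \|u-bc\|^2/\delta^2.$$
If $\mathbb E_PH>4$, replace $P$ by $P+\lambda H$, where $\lambda$ is the first of $1/4,1/2,1,2,\dots$ with $\mathbb E_{P+\lambda H}H\le4$.

*Step 2 (prediction).* Let $\omega$ and $f$ denote the weight and prediction of an expert. For $a\in\mathcal X$, put
$$A_a=\sum_{\text{awake}}\omega f(a)+32\beta^2\sum_{\text{components}}w\,\mathbb E_P[s_j^2]\,\mathbb E_P[u_a^2],$$
$$B_a=\sum_{\text{components}}w\left(\beta\,\mathbb E_P[s_ju_a]-64\beta^2\,\mathbb E_P[s_j^2]\,\mathbb E_P[bu_a]\right).$$
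For $\mu>0$, let $r_a(\mu)$ be the positive root of
$$\mu r_a^2=A_a+B_ar_a.\tag{2}$$
Take the least positive multiple $\mu$ of $1/(4t^2)$ with $\|r(\mu)\|\le1$. Put $r=r^{(t)}=r(\mu)$ and output $h_t(a)=r_a^2/\|r\|^2$.

*Step 3 (update).* Observe $x=x_t$. Multiply the weight of each awake expert by $f(x)/r_x^2$. Define the linear forms
$$y=u_x/r_x-b,\qquad\bar y=r^\top u-b.$$
For each component, compute
$$\Delta=\mathbb E_P\big[\|u\|^2-2b\,r^\top u+b^2\big],\qquad \alpha=\beta^2\mathbb E_P[s_j^2]\,\mathbb E_P[y^2],\qquad\bar\alpha=\beta^2\mathbb E_P[s_j^2]\,\Delta,$$
$$\kappa=1+16\alpha,\qquad G=\beta s_j(y/\kappa-\bar y)-80\beta^2\Delta s_j^2.$$
Replace $(w,P)$ by
$$w'=w\big(1+\beta\,\mathbb E_P[s_j(y-\bar y)]+32(\alpha-\bar\alpha)\big),\qquad P'=P-2G.$$

*Step 4 (splitting).* The rounds with any one child index are divided into consecutive blocks of lengths $1,2,4,\dots$. When a block ends, the average of its vectors $r^{(t)}$ becomes a new center. Let $c_1,c_2,\dots$ be all the centers, created in rounds $t_1<t_2<\cdots$.

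For $i,e\ge1$, a component $(i,e)$ with center $c_i$ and radius $\delta_e=4^{-e}$ is born at the end of round $\max\{t_i,16^ek\}$. Simultaneous births are processed by increasing $e$, then increasing $i$. Its parent is $(i',e-1)$, where $i'=0$ if $e=1$, and otherwise
$$i'=\min\{l\ge1:\|c_l-c_i\|\le3\delta_e\}.\tag{3}$$
The parent already exists because $i'\le i$. The new component copies its parent's matrix and takes from it the fraction $2^{-(i-i'+2)}$ of its weight.

**Definition 4 (code).** Each leaf of the base tree runs the KT predictor, and each inner node runs the predictor above. A node is initialized at its first visit and plays one round whenever it lies on the current path. Its $j_t$ is the next child on that path, and its $q_t$ is the output of that child. Let $Q_\ell(x^n)$ be the product of the root's predictions.

The code uses neither the prior $p(\tau)$ nor the length $n$.

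## IV. Properties of coding probability

The proofs for this section are in the Appendix.

### A. Regret at one node

**Theorem 1.** There is an absolute constant $C$ such that the following hold for all inputs $(j_t,q_t,x_t)_{t\le n}$.

(a) For every $j$,
$$\sum_{t:j_t=j}\log\frac{q_t(x_t)}{h_t(x_t)}\le\log(8k).$$

(b) If $|S|\ge k-\ell$ and $\boldsymbol N_S$ counts the symbols in the rounds with $j_t\in S$, then
$$\log K(\boldsymbol N_S)-\sum_{t:j_t\in S}\log h_t(x_t)\le\log16+(k-|S|)\log(2k).$$

(c) For every $S\subseteq\mathcal X$ and every distribution $\eta$ on $\mathcal X$,
$$\sum_{t:j_t\in S}\log\frac{\eta(x_t)}{h_t(x_t)}\le Ck\log(2+n/k).$$

Round $n$ takes $O(k^{\ell+1}+k^5\log^3(kn))$ arithmetic operations, comparisons, and square roots.

### B. Code length and computational cost

The following is our main result.

**Theorem 2.** The $n$-th symbol is processed in $O\big(d(k^{\ell+1}+k^5\log^3(kn))\big)$ operations. For every $x^n$ and every $\tau\in\mathcal T$,
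$$\log\frac{p(x^n\mid\tau)}{Q_\ell(x^n)}\le\Gamma_\ell(\tau):=2|\mathcal V_\tau|\log(16k)+C\,|\mathcal I^\ell_\tau|\,k\log(2+n/k).$$

Since $|\mathcal V_\tau|\le1+k|\mathcal I^0_\tau|$, we have
$$\Gamma_0(\tau)=O\big((1+k|\mathcal I^0_\tau|)\log(kn)\big).$$

**Remark 1.** Every code $Q$, efficient or not, loses $\Omega(k)$ on some tree with one inner node. Consider the context tree model with $d=1$, $k\ge3$, and the $M=2^k-k-1$ trees with at least two absent children. Under each tree, the transition matrix is almost surely positive, and its repeated rows are exactly those of the absent children. These $M$ laws on infinite sequences are therefore mutually singular. For large $n$, they give probability at least $1/2$ to $M$ respective disjoint subsets of $\mathcal X^n$. One of these subsets has $Q$-probability at most $1/M$. It contains a sequence with $p(x^n\mid\tau)/Q(x^n)\ge M/2$.

### C. Hardness of exact calculation

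The counting exponential time hypothesis (#ETH) states that, for some $\epsilon>0$, the satisfying assignments of 3-CNF formulas with $\nu$ variables cannot be counted in deterministic time $O(2^{\epsilon\nu})$.

**Theorem 3.** Consider the context tree model with $k$ given in unary. Let every edge spreading pattern have prior probability $2^{-k}$, as in the experiment of [1].

(a) For $d=1$, computing $p^*(x^n)$ is #P-hard under Turing reductions. Under #ETH, it cannot be done in time $2^{o(k)}n^{O(1)}$.

(b) For $d=2$, consider the posterior distribution of the pattern of a given node, conditional on that node being in the tree. Finding a mode is NP-hard. So is approximating the probability that all children are present within a factor of 2.

## V. Usefulness in statistical decision theory

Let $T$ have an arbitrary prior on $\mathcal T$. The Bayes risk of a code is
$$R(Q)=\mathbb E\log\frac{p(X^n\mid T,\eta)}{Q(X^n)},$$
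and $p^*$ minimizes it.

**Corollary 1.** For every $x^n$,
$$\log\frac{p^*(x^n)}{Q_\ell(x^n)}\le\mathbb E[\Gamma_\ell(T)\mid x^n].$$
Consequently,
$$R(Q_\ell)-R(p^*)\le\mathbb E\,\Gamma_\ell(T)=O\!\left(\frac{k}{\ell+1}\,\mathbb E|\mathcal V_T|\log(kn)\right).$$

*Proof:* By Bayes' theorem, $\log p^*(x^n)$ equals $\mathbb E[\log p(x^n\mid T)\mid x^n]$ minus the Kullback–Leibler divergence of the posterior from the prior. Drop this divergence and apply Theorem 2. Then average and use (1). ∎

To compare this excess with the optimal risk at finite $n$, we use the following bound, proved in Appendix D.

**Proposition 1.** $R(p^*)\ge\frac k{11}\,\mathbb E\sum_{v\in\mathcal V_T}\log(1+2|\boldsymbol N^T_v|/k)$.

Together they give
$$\frac{R(Q_\ell)}{R(p^*)}\le1+O\!\left(\frac{\chi}{\ell+1}\right),\qquad \chi:=\frac{\mathbb E|\mathcal V_T|\,\log(kn)}{\mathbb E\sum_{v\in\mathcal V_T}\log(1+2|\boldsymbol N_v^T|/k)}.$$
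The ratio $\chi$ is bounded if, for a fixed $\epsilon>0$, the expected number of nodes emitting at least $k(kn)^\epsilon$ symbols is a fixed fraction of $\mathbb E|\mathcal V_T|$. In that regime, the codes $Q_\ell$ form an approximation scheme for the optimal Bayes risk, with polynomial cost for each accuracy.

## VI. Application

First, consider the uniform prior on patterns used in [1]. Each node of $T$ at depth less than $d$ has $k/2$ children on average, so $k\,\mathbb E|\mathcal I^0_T|\le2\,\mathbb E|\mathcal V_T|$. The cheapest code, with $\ell=0$, therefore satisfies
$$R(Q_0)-R(p^*)=O\big(\mathbb E|\mathcal V_T|\log(kn)\big),\qquad \frac{R(Q_0)}{R(p^*)}\le1+O(\chi/k).$$
For bounded $\chi$, the relative loss vanishes as the alphabet grows.

Second, Theorem 1(c) holds for all $S$ simultaneously. Consider a first-order Markov chain whose states fall into $g$ unknown classes, with one transition distribution per class. Summing over the classes shows that $Q_0$ with $d=1$ has pointwise redundancy at most $Cgk\log(2+n/k)$. The model of [1] allows only one shared class at each node.

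## VII. Future work

We have not optimized $C$. The proof gives a large multiple of $1/\beta$, so our result concerns growth rates and does not yet give a practical compressor. It also remains open whether the logarithmic gap between Theorem 2 and Remark 1 can be closed at polynomial cost.

## VIII. Conclusion

Under #ETH, exact Bayes coding on general rooted trees requires time exponential in the number of children. We constructed a code of polynomial cost whose loss against the Bayes code for any given tree is $O(k\log(kn))$ per inner node, on every sequence.

## References

[1] Y. Nakahara, S. Saito, A. Kamatsuka, and T. Matsushima, "Probability distribution on rooted trees," arXiv:2201.09460, 2022.

[2] F. Willems, Y. Shtarkov, and T. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inf. Theory*, 1995.

[3] T. Matsushima and S. Hirasawa, "A Bayes coding algorithm using context tree," *ISIT*, 1994.

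[4] I. Kontoyiannis, L. Mertzanis, A. Panotopoulou, I. Papageorgiou, and M. Skoularidou, "Bayesian context trees: Modelling and exact inference for discrete time series," *J. R. Stat. Soc. B*, 2022.

[5] T. Paulichen and V. Freguglia, "Context tree prior distributions based on node weighting with exact Bayes factors," arXiv:2603.25806, 2026.

[6] F. Pereira and Y. Singer, "An efficient extension to mixture techniques for prediction and decision trees," *Machine Learning*, 1999.

[7] A. Martín, G. Seroussi, and M. Weinberger, "Linear time universal coding and time reversal of tree sources via FSM closure," *IEEE Trans. Inf. Theory*, 2004.

[8] D. Ghani, N. Heard, and F. Sanna Passino, "Approximate learning of parsimonious Bayesian context trees," arXiv:2407.19236, 2024.

[9] Y. Freund, R. Schapire, Y. Singer, and M. Warmuth, "Using and combining predictors that specialize," *STOC*, 1997.

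[10] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," *AISTATS*, 2005.

[11] E. Hazan, S. Kale, and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," *COLT*, 2012.

[12] P. Christiano, "Online local learning via semidefinite programming," *STOC*, 2014.

[13] R. Jézéquel, P. Gaillard, and A. Rudi, "Efficient improper learning for online logistic regression," *COLT*, 2020.

[14] A. Beygelzimer, S. Kakade, and J. Langford, "Cover trees for nearest neighbor," *ICML*, 2006.

[15] L. Valiant, "The complexity of enumeration and reliability problems," *SIAM J. Comput.*, 1979.

[16] R. Curticapean, "Block interpolation: A framework for tight exponential-time counting complexity," arXiv:1511.02910, 2015.

## Appendix

### A. Proof of Theorem 1

Fix $S$, $\eta$, and $n$. Put $u^*=\sqrt\eta$ (coordinatewise), $\zeta^*=(1,\boldsymbol1_S,u^*)$, and
$$\mathcal J=\{t\le n:j_t\in S\},\qquad \Xi=k\log(2+n/k),$$
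$$D_t=2-2r^{(t)\top}u^*=\|u^*-r^{(t)}\|^2+1-\|r^{(t)}\|^2.$$
A component *covers* $u^*$ if $\|u^*-c\|\le\delta$. Its *score* is
$$\Phi=\log w+\tfrac12\log\det P-\tfrac12\zeta^{*\top}P\zeta^*.$$
We will show that the regret in (c) raises the score along a chain of components, and then bound the final score from above.

**Lemma 1.** After Step 1, all its forms have expectation at most 4. Each search tries $O(\log k)$ values. If the component covers $u^*$, adding $\lambda H$ raises its score by at least $\lambda/2$.

*Proof:* Let $\sigma_i\ge0$ be the eigenvalues of $P^{-1/2}HP^{-1/2}$, and put
$$g(\lambda)=\mathbb E_{P+\lambda H}H=\sum_i\frac{\sigma_i}{1+\lambda\sigma_i}.$$
The bound $g(\lambda)\le(2k+1)/\lambda$ limits the search. Later additions decrease $P^{-1}$, so they preserve the earlier bounds.

If $g(0)>4$, then $g(1/4)\ge g(0)/(1+g(0)/4)>2$. Also $g(2\lambda)\ge g(\lambda)/2$, so the chosen $\lambda$ has $g(\lambda)\ge2$. The decreasing function $g$ is the derivative of $\log\det(P+\lambda H)$. Hence $\log\det P$ rises by at least $2\lambda$. The claim follows from $H(\zeta^*)\le1$. ∎

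**Lemma 2.** In Step 3, $0\le\Delta\le24$, $P'\succ0$, and $w'>0$. If $t\notin\mathcal J$, the score does not decrease. If $t\in\mathcal J$ and the component covers $u^*$, the score rises by at least
$$\frac\beta2\log\frac{\eta(x_t)}{h_t(x_t)}+\frac\beta2D_t-80\beta^2(24\delta^2+16D_t).\tag{4}$$

*Proof:* The form defining $\Delta$ equals $\|u-br\|^2+(1-\|r\|^2)b^2$. Thus Lemma 1 gives
$$0\le\Delta\le8\delta^2+8\big(\|c-r\|^2+1-\|r\|^2\big).$$
The vectors $c$ and $r$ are nonnegative with norm at most 1, so $\Delta\le24$. If the component covers $u^*$, the same inequality gives
$$\Delta\le24\delta^2+16D_t.\tag{5}$$

We have $\mathbb E_P\bar y^2\le\Delta$ by Cauchy–Schwarz, and $\sqrt{\bar\alpha}\le10\beta\le1/80$. Centered jointly Gaussian variables satisfy $\mathbb E[X^2Y^2]\le3\,\mathbb E X^2\,\mathbb E Y^2$. The triangle inequality in $L^2$ now yields
$$\mathbb E_PG^2\le3\left(\frac{\sqrt\alpha}\kappa+\sqrt{\bar\alpha}+80\bar\alpha\right)^2\le\frac{6\alpha}{\kappa^2}+24\bar\alpha\le\frac18,\tag{6}$$
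where we used $\alpha/\kappa^2\le1/64$.

Let $g_i$ be the eigenvalues of $P^{-1/2}GP^{-1/2}$. Then $G$ has mean $m=\sum g_i$ and variance $V=2\sum g_i^2$. By (6), $|g_i|\le1/4$, so $P'\succ0$. Use $-\frac12\log(1-2z)\le z+2z^2$ for $|z|\le1/4$, and $\exp z\le1+z+z^2$ for $|z|\le1$. This gives
$$\sqrt{\frac{\det P}{\det P'}}=\prod_i(1-2g_i)^{-1/2}\le\exp(m+V)\le1+m+2(m^2+V).$$
Here $m=\beta\mathbb E_P[s_j(y/\kappa-\bar y)]-80\bar\alpha$ and $m^2+V=\mathbb E_PG^2$. By (6) and $|\beta\mathbb E_P[s_j\bar y]|\le1/80$,
$$\begin{aligned}\kappa\sqrt{\frac{\det P}{\det P'}}&\le\kappa+\beta\mathbb E_P[s_jy]-\kappa\beta\mathbb E_P[s_j\bar y]+\frac{12\alpha}\kappa-32\kappa\bar\alpha\\&\le1+\beta\mathbb E_P[s_j(y-\bar y)]+32(\alpha-\bar\alpha)=\frac{w'}w.\end{aligned}$$
Thus $w'>0$, and the score rises by at least $\log\kappa+G(\zeta^*)$.

If $t\notin\mathcal J$, then $G(\zeta^*)=0$. Otherwise, at $\zeta^*$ we have $s_j=1$, $\bar y=-D_t/2$, and $1+y=\sqrt{\eta(x)}/r_x$. Since $\kappa\ge1$, the tangent to the logarithm at $\kappa$ gives $\log(1+y)\le\log\kappa+y/\kappa$. Hence
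$$\log\kappa+G(\zeta^*)\ge\frac\beta2\log\frac{\eta(x)}{r_x^2}+\frac\beta2D_t-80\beta^2\Delta.$$
Now use (5) and $r_x^2\le h_t(x)$. ∎

**Lemma 3.** The total weight of the experts and components never exceeds 2.

*Proof:* Initially it is at most $\frac12+\frac14+\frac18(1+\frac1{2k})^k<1$. Only Step 3 changes it. On expanding that update, the terms $\mathbb E_P[s_jb]$ and $\mathbb E_P[b^2]$ cancel. By (2), the change is exactly
$$\frac{A_x}{r_x^2}+\frac{B_x}{r_x}-\sum_a(A_a+B_ar_a)=\mu(1-\|r\|^2).$$
We claim that this is at most $1/(2t^2)$. This is clear if $\mu=1/(4t^2)$. Otherwise put $\mu'=\mu-1/(4t^2)$. Since $A_a>0$, the quadratic formula shows that $r_a(\mu)$ decreases and $\mu r_a(\mu)$ increases in $\mu$. Hence $\mu\|r(\mu)\|\ge\mu'\|r(\mu')\|>\mu'$, and
$$\mu(1-\|r\|^2)\le2\mu(1-\|r\|)\le2(\mu-\mu')=\frac1{2t^2}.$$
Finally, $\sum_t1/(2t^2)<1$. ∎

**Lemma 4.** There is a chain of components $(i_0,0),\dots,(i_L,L)$, each the parent of the next, such that all are born by the end of round $n$, all cover $u^*$, and $16^L\le\max\{1,n/k\}$. Moreover, if $e(t)$ is the level of the last member born before round $t$, and $\delta_0=1$, then
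$$\sum_{t\in\mathcal J}\delta_{e(t)}^2\le128\sum_{t\in\mathcal J}D_t+O(\Xi).\tag{7}$$

*Proof:* Consider the centers created by the end of round $n$. Let $L$ be the largest $e\ge1$ such that $16^ek\le n$ and some center is within $\delta_e$ of $u^*$. Let $i_L$ be the least index of such a center. If there is no such $e$, put $L=i_L=0$. Take $(i_L,L)$ and its ancestors. They cover $u^*$ by (3) and $\delta_{e+1}+3\delta_{e+1}=\delta_e$, and the initial component always does.

For $1\le e\le L$, we claim that
$$\|c_i-u^*\|>\delta_e/2\qquad(1\le i<i_e).\tag{8}$$
For $e=L$, this follows from the choice of $i_L$. For $e<L$, (3) gives $\|c_i-c_{i_{e+1}}\|>3\delta_{e+1}$. Hence $\|c_i-u^*\|>2\delta_{e+1}=\delta_e/2$.

Let $\rho_t$ be the minimum of 1 and the distances from $u^*$ to the centers created before round $t$. Put $e=e(t)$. There are three cases.

- If $16^{e+1}k\ge t$, then $\delta_e^2\le\min\{1,16k/t\}$.
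- If $16^{e+1}k<t$ and $e=L$, then maximality of $L$ gives $\rho_t>\delta_e/4$.
- If $16^{e+1}k<t$ and $e<L$, then $t_{i_{e+1}}\ge t$, so (8) gives $\rho_t>\delta_e/8$.

In every case,
$$\delta_{e(t)}^2\le64\rho_t^2+\min\{1,16k/t\}.$$
The second term sums to $O(\Xi)$.

For the first term, fix $j\in S$. Its first round contributes at most 1 to $\sum\rho_t^2$. In any later block, the center of its preceding block is available. By convexity, $\rho_t^2$ is at most the average of $D_{t'}$ over that preceding block. Block lengths at most double, so
$$\sum_{t\in\mathcal J}\rho_t^2\le k+2\sum_{t\in\mathcal J}D_t.$$
This proves (7). ∎

*Proof of (a) and (b):* Since $r_x^2\le h_t(x)$, an expert's final weight is at least its initial weight times $\prod f(x_t)/h_t(x_t)$ over its awake rounds. Apply Lemma 3.

*Proof of (c):* Denote the left side of (c) by $\mathrm{Reg}$. Follow the chain of Lemma 4, moving to each member at its birth. The initial score is $\frac k2\log k-O(k)$. We add up the changes from each step.

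Let $\Lambda$ be the sum of all the multipliers $\lambda$ used along the way. Step 1 contributes at least $\Lambda/2$.

By (4) and (7), Step 3 contributes at least
$$\frac\beta2\mathrm{Reg}+\left(\frac\beta2-80\cdot3088\,\beta^2\right)\sum_{t\in\mathcal J}D_t-O(\Xi)\ge\frac\beta2\mathrm{Reg}-O(\Xi),$$
because $80\cdot3088<2^{18}$.

In Step 4, the fractions given away by any one component sum to at most $1/2$. Together they reduce its score by at most $\log2$. Moving to $(i_e,e)$ costs $(i_e-i_{e-1}+2)\log2$. If $n_j$ counts the rounds with index $j$, then
$$i_L\le\sum_j\log_2(1+n_j)\le k\log_2(1+n/k).\tag{9}$$
So Step 4 costs at most $(3L+1+i_L)\log2=O(\Xi)$. The final score therefore satisfies
$$\Phi\ge\frac k2\log k+\frac\Lambda2+\frac\beta2\mathrm{Reg}-O(\Xi).\tag{10}$$

For the upper bound, write $\Lambda=\Lambda_b+\sum_j\Lambda_j+\Lambda_u$ according to the three kinds of forms in Step 1. Step 3 changes only one diagonal entry of $P$, that of $s_{j_t}$, and raises it by $160\beta^2\Delta\le1$. Thus the final matrix satisfies
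$$\begin{aligned}P_{s_js_j}&\le1+n_j+\Lambda_j\le(1+n_j)\exp\Lambda_j,\\P_{bb}&\le1+\Lambda_b+16^L\Lambda_u\le2\cdot16^L\exp\big((\Lambda_b+\Lambda_u)/2\big),\\P_{u_au_a}&\le k+16^L\Lambda_u\le2k\cdot16^L\exp\big(\Lambda_u/(2k)\big).\end{aligned}$$
Hadamard's inequality gives $\log\det P\le k\log k+\Lambda+O(\Xi)$. Since $w\le2$ and $P\succ0$,
$$\Phi\le\frac k2\log k+\frac\Lambda2+O(\Xi).$$
Comparing with (10), we obtain $\mathrm{Reg}=O(\Xi)$.

*Cost:* By the count in (9), there are $O(k\log^2(2n))$ components. Each needs $O(k\log k)$ matrix inversions of cost $O(k^3)$ per round, which also dominates the cost of finding parents. The experts cost $O(k^{\ell+1})$.

If $\|r(\mu)\|>1$, summing (2) gives $\mu\le\sum_aA_a+\|B\|$. This is $O(1)$ by Lemmas 1 and 3, since $\mathbb E_P\|u\|^2\le16$. Bisection therefore finds $\mu$ in $O(\log(2n))$ steps of cost $O(k)$. ∎

### B. Proof of Theorem 2

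Only $d$ inner nodes and one leaf are active for each symbol, which gives the cost.

Let $h^v$ be the probability that $v$ assigns to the current symbol. If $v_0,\dots,v_i$ are the nodes of $\tau$ on the current path, then
$$-\log h^{v_0}=-\log h^{v_i}+\sum_{l<i}\log\frac{h^{v_{l+1}}}{h^{v_l}}.$$
Sum over time, add $\log p(x^n\mid\tau)$, and group the terms by edges and nodes of $\tau$.

An edge collects exactly the times whose path uses it. It contributes at most $\log(8k)$ by Theorem 1(a).

A node $v$ contributes $\log K(\boldsymbol N_v^\tau)-\sum\log h^v$, with the sum over the symbols it emits. At depth $d$, this is zero. Otherwise, if $v$ has $g\le\ell$ children in $\tau$, Theorem 1(b) with $S=S^\tau_v$ bounds it by $\log16+g\log(2k)$. If $g>\ell$, Theorem 1(c) applies, because $K(\boldsymbol N)\le\max_\eta\prod_a\eta(a)^{N_a}$.

There are $|\mathcal V_\tau|-1$ edges, and $16\cdot8k\cdot2k=(16k)^2$. Adding the contributions proves the bound. ∎

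### C. Proof of Theorem 3

Consider a node at depth $d-1$. Let $\boldsymbol N_j$ count the symbols observed when the path passes through its child $j$. Put $\boldsymbol N_S=\sum_{j\in S}\boldsymbol N_j$ and
$$W(S)=\frac{K(\boldsymbol N_S)}{\prod_{j\in S}K(\boldsymbol N_j)}=U(S)\,\frac{\prod_{j\in S}\Pi_k(|\boldsymbol N_j|)}{\Pi_k(|\boldsymbol N_S|)},\tag{11}$$
$$U(S)=\prod_a\frac{(2N_{S,a}-1)!!}{\prod_{j\in S}(2N_{j,a}-1)!!},\qquad Z=\sum_{S\subseteq\mathcal X}W(S).$$
The conditional posterior probability of the absent set $S$ is $W(S)/Z$. If $d=1$, then $p^*(x^n)=2^{-k}Z\prod_jK(\boldsymbol N_j)$.

*(a)* Counting independent sets is #P-hard [15]. Under #ETH, there are $\epsilon,C'>0$ such that it cannot be done in time $O(2^{\epsilon\nu})$ on graphs with $\nu$ vertices and at most $C'\nu$ edges [16, Section 1.4 and Theorem 1.2].

Take a graph with $\nu$ vertices and $M$ edges, and an integer $a_e\ge1$ for each edge $e$. Let $\mathcal X_0$ consist of the vertices, the edges, and a symbol $\#$. Add unused symbols to reach any alphabet size $k\ge k_0=|\mathcal X_0|$. Start from the context $\#$. For each edge $e=\{i,i'\}$ with $i<i'$, write $a_e$ copies of $(i,e,\#)$ and one copy of $(i',e,\#)$.

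In $U(S)$, the symbol $e$ contributes $2a_e+1$ if both its endpoints belong to $S$, and 1 otherwise. Vertex symbols contribute 1. The factor for $\#$ depends only on which edges belong to $S$. Therefore $\sum_{S\subseteq\mathcal X_0}U(S)=2\Psi\Theta$, where
$$\Psi=\sum_{I\subseteq\text{vertices}}\ \prod_{e\subseteq I}(2a_e+1),\qquad\Theta=\sum_{F\subseteq\text{edges}}\frac{\big(2\sum_{e\in F}(a_e+1)-1\big)!!}{\prod_{e\in F}(2a_e+1)!!}.$$
The positive number $\Theta$ is computable in polynomial time from the coefficients of $\prod_e\big(1+\xi^{a_e+1}/(2a_e+1)!!\big)$.

By (11), $\Pi_k(n)W(S)$ is $U(S)$ times a monic polynomial in $k$ of degree $n$. Each unused symbol doubles the number of sets $S$. Hence $2^{k_0-k}\Pi_k(n)Z$ is a polynomial in $k$ of degree $n$ with leading coefficient $2\Psi\Theta$. Evaluating $p^*$ for $k=k_0,\dots,k_0+n$ thus determines $\Psi$.

As a polynomial in the variables $2a_e+1$, the function $\Psi$ has the number of independent sets as its constant term. We recover this term by the block interpolation of [16]. Divide the edges into $\lceil M/g\rceil$ groups of size at most $g$. Use a common value $a_e\in\{1,\dots,g+1\}$ in each group, and interpolate on the resulting grid of $(g+1)^{\lceil M/g\rceil}$ points. Every query has $k,n=O(g(\nu+M))$.

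The choice $g=M$ proves #P-hardness. Now take $g$ to be a large constant. Interpolation takes time polynomial in the grid size and $\nu$. A $2^{o(k)}n^{O(1)}$ algorithm would then count independent sets of graphs with $M\le C'\nu$ in time $O(2^{\epsilon\nu})$, contradicting #ETH.

*(b)* We reduce from maximum clique. Take a graph with $\nu\ge4$ vertices and at least one edge. Put
$$J=\lfloor\nu^5\log3-\nu^2\rfloor,\qquad\gamma=\nu^5\log3-J\in[\nu^2,\nu^2+1),\qquad m=\nu^3J^2,\qquad k=2\nu^6J^3.$$
Give each edge $\nu^5$ symbols of its own. For a vertex $j$, let $\boldsymbol N_j$ contain each symbol of each incident edge once, and enough copies of the symbol $j$ that $|\boldsymbol N_j|=m$. All other children have zero counts. These counts arise at the depth-one node $\#$ if we concatenate $N_{j,a}$ copies of $(j,\#,a)$ for all $j,a$, after an initial context without $\#$.

Expanding the logarithm gives
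$$0\le\frac{l(l-1)}k-\log\frac{\Pi_k(l)}{k^l}\le\frac{l^3}{k^2}.$$
Moreover, $2m^2/k=J$ and $(\nu m)^3/k^2=1/4$. Let $E(S)$ and $\bar E(S)$ count the adjacent and nonadjacent pairs of vertices in $S$. Since $U(S)=3^{\nu^5E(S)}$, (11) gives
$$\big|\log W(S)-\gamma E(S)+J\bar E(S)\big|\le1/4.$$
We have $J>\gamma\binom\nu2+1$. Hence the vertices in any maximizer of $W$ form a maximum clique.

If $\omega$ is the size of that clique, then
$$-\tfrac14\le\log(2^{\nu-k}Z)-\gamma\binom\omega2\le\tfrac14+\nu\log2.$$
Since $\gamma\ge\nu^2$, a factor-2 approximation of $W(\emptyset)/Z=1/Z$ determines $\omega$. ∎

### D. Proof of Proposition 1

In terms of mutual information,
$$R(p^*)=I(T,\eta;X^n)\ge\sum_tI(\eta;X_t\mid T,X^{t-1}).$$
Given $T$ and the past, suppose that the emitting node has emitted $i$ symbols before. Its parameter is Dirichlet with parameters $\gamma_a\ge1/2$ and sum $\gamma_0=i+k/2$. The information in the next symbol is
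$$\frac{\sum_ag(\gamma_a)-g(\gamma_0)}{\gamma_0},\qquad g(z)=z\big(\psi(z+1)-\log z\big),$$
where $\psi$ is the digamma function. The standard bounds $\log(z+\frac12)\le\psi(z+1)\le\log z+\frac1{2z}$ give $\frac12\log2\le g(z)\le\frac12$ for $z\ge1/2$. The numerator is therefore at least $(k\log2-1)/2\ge k/11$. Sum over the symbols of each node, using
$$\sum_{i=0}^{m-1}\frac1{i+k/2}\ge\log(1+2m/k).\qquad∎$$
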